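# Global and Finite Convergence of the Gauss Quadrature Method for Absolute Value Equations with ‖A⁻¹‖ ≤ 0.5004

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gauss quadrature method (GQM) for the absolute value equation $Ax-|x|=b$ combines a generalized Newton predictor with a two-point Gauss corrector. Its global convergence was previously stated for $\|A^{-1}\|<1/7$ in the spectral norm. We prove that if $\|A^{-1}\|\le 0.5004$, then the method converges R-linearly from every starting point and, in exact arithmetic, reaches the solution within $O(n)$ iterations, uniformly in the data. The same holds for the three-point Gauss corrector. The generalized Newton method alone can cycle under this hypothesis, so the corrector strictly enlarges the range of norms for which convergence is guaranteed. An example shows that, for the two-point method, the constant cannot be raised to $1/\sqrt3\approx0.5774$.

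**Keywords:** Gauss quadrature method; absolute value equation; generalized Newton method; finite termination; Lyapunov function

**MSC:** 65F10; 65H10

## 1. Introduction

We study the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ are given and the absolute value is taken componentwise. It is the case $B=-I$ of the equation

$$Ax+B|x|=b \tag{2}$$

studied by Rohn [1]. Mangasarian [2] proved that the generalized Newton method (GNM) for (1) converges globally when $\|A^{-1}\|<1/4$. Griewank et al. [3] and Bello Cruz et al. [4] obtained the condition $\|A^{-1}\|<1/3$. Griewank et al. also showed that the GNM can cycle when $\|A^{-1}\|$ exceeds $1/2$ by an arbitrarily small amount. Convergence under entrywise or structural assumptions is treated in [3,5,6]; those assumptions do not follow from a dimension-independent bound on the spectral norm. Fixed-point iteration and safeguarded Newton methods [7] converge whenever $\|A^{-1}\|<1$. Our subject is a Newton-type method that always takes full steps.

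Several authors have added a quadrature corrector to the GNM. Khan et al. [8] used Simpson's rule, and Khan and Iqbal [9] used an open Newton–Cotes rule. Shi et al. [10] introduced the Gauss quadrature method (GQM), based on the two-point Gauss rule. Their main theorem gives global linear convergence when $\|A^{-1}\|<1/7$ and the sign matrices at the quadrature nodes are nonzero. They proposed the three-point rule and Equation (2) for further study. The one-step estimate used in [4] also applies to the GQM and gives the constant $1/3$. To our knowledge, no larger constant for general $A$ has been published for the GNM or the GQM.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and

$$D(x)=\operatorname{diag}(\operatorname{sign}(x)),\qquad \operatorname{sign}(0)=0.$$

For real $\xi$, we write $\xi_+=\max(\xi,0)$, $\xi_-=\max(-\xi,0)$ and $\varphi(\xi)=\xi|\xi|$. All statements refer to exact arithmetic.

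In this paper, we show that the GQM, with either the two-point or the three-point rule, solves (1) within $4000n+1$ iterations from every starting point when $\|A^{-1}\|\le0.5004$. No condition on the sign matrices is needed, and the result extends to (2) when $\|A^{-1}B\|\le0.5004$. The constants are not optimized. What matters about $0.5004$ is that it exceeds $1/2$, so the corresponding statement for the GNM is false. We also construct a cycle of the two-point method with $\|A^{-1}\|<1/\sqrt3$.

The proof follows the general approach of dissipation inequalities [11], used for optimization algorithms by Lessard et al. [12]. The new ingredient is the piecewise quadratic inequality of Lemma 3, which couples the current iterate, the predictor, the next iterate and the solution.

## 2. Gauss Quadrature Method

Let $g(x)=Ax-|x|-b$, with generalized Jacobian $g'(x)=A-D(x)$. A solution $\zeta$ of (1) satisfies

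$$-g(x)=\Big(\int_0^1 g'\big((1-c)x+c\zeta\big)\,dc\Big)(\zeta-x).$$

The method of [10] replaces $\zeta$ inside the integral by a Newton prediction and evaluates the integral by a rule with nodes $c_j$ and weights $\rho_j$. We allow either of the following:

- the two-point Gauss rule, with nodes $\frac12(1\pm1/\sqrt3)$ and weights $\frac12,\frac12$;
- the three-point Gauss rule, with nodes $\frac12(1-\sqrt{3/5}),\ \frac12,\ \frac12(1+\sqrt{3/5})$ and weights $\frac5{18},\frac8{18},\frac5{18}$.

**Algorithm 1: Gauss Quadrature Method (GQM)**

1. Choose $x^0\in\mathbb R^n$ and set $k=0$.
2. Compute $\eta^k=(A-D(x^k))^{-1}b$.
3. Form $M^k=\sum_j\rho_jD\big((1-c_j)x^k+c_j\eta^k\big)$ and compute $x^{k+1}=x^k-(A-M^k)^{-1}g(x^k)$.
4. Stop if $g(x^{k+1})=0$. Otherwise, increase $k$ by one and return to Step 2.

With the two-point rule, this is the iteration of [10]. A solution is a fixed point of the iteration, so we regard the sequence as infinite.

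## 3. Analysis of Convergence

Put $C=A^{-1}$ and $f=A^{-1}b$, so that (1) reads $x=C|x|+f$.

**Lemma 1.** *If $\|C\|<1$, then (1) has a unique solution $\zeta$ and Algorithm 1 is well defined. For $k\ge0$, the vectors*

$$v^k=D(x^k)\eta^k,\qquad u^{k+1}=|x^k|+M^k(x^{k+1}-x^k)$$

*satisfy*

$$\eta^k=Cv^k+f,\qquad x^{k+1}=Cu^{k+1}+f,\qquad u^{k+1}\ge-|x^{k+1}|. \tag{3}$$

**Proof.** The map $x\mapsto C|x|+f$ is a contraction. The matrices $D(x^k)$ and $M^k$ are diagonal with entries in $[-1,1]$, so $I-CD(x^k)$ and $I-CM^k$ are invertible. The equalities in (3) restate Steps 2 and 3. Finally, $|x^k|-M^kx^k\ge0$ gives $u^{k+1}\ge M^kx^{k+1}\ge-|x^{k+1}|$. ∎

In the next two lemmas, all variables are scalars. A diagonal entry of $M^k$ has the form

$$\mu(x,\eta)=\sum_j\rho_j\operatorname{sign}\big((1-c_j)x+c_j\eta\big).$$

Write

$$x=\sigma t,\qquad \eta=-\sigma h,\qquad \mu(x,\eta)=-\sigma m, \tag{4}$$

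where $t=|x|$ and $\sigma\in\{-1,1\}$. Either sign $\sigma$ is allowed when $x=0$. Given $t$ and $h$, we call

$$-1\ \text{ if } h\le t,\qquad 0\ \text{ if } h\ge t/8,\qquad \tfrac12\ \text{ if } h\ge t,\qquad 1\ \text{ if } h\ge3t \tag{5}$$

the *test values*.

**Lemma 2.** *For either rule, the number $m$ in (4) is a convex combination of test values. Moreover, $m=-1$ if $h<t/8$.*

**Proof.** We have $m=\sum_j\rho_j\operatorname{sign}(c_jh-(1-c_j)t)$. If $t=0$, then $m=\operatorname{sign}h$, which is a test value.

If $t>0$, then $m$ is a nondecreasing step function of $h/t$. For the two-point rule, its levels are $-1,0,1$, with jumps at $2\pm\sqrt3$. For the three-point rule, its levels are $-1,-\frac49,\frac49,1$, with jumps at $4-\sqrt{15}$, $1$ and $4+\sqrt{15}$. In both cases, $m=0$ at $h=t$.

Since $4-\sqrt{15}>1/8$, we get $m=-1$ for $h<t/8$. Also, $m\in[-1,0]$ for $t/8\le h\le t$, $m\in[0,\frac12]$ for $t\le h\le3t$, and $m\in[0,1]$ for $h\ge3t$. ∎

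Fix $z\ge0$, which will be a component of the solution, and put $G=3z$. Define

$$W_z(x,\eta,y)=(x-y)^2+(x-\eta)^2+(y-\eta)^2+(\eta-z)^2.$$

For $u\ge-|x|$, put $r=|x|-u$ and $N=4|x|-u$, and define $V_z(x,u)=8r^2+U_z(x,u)$, where

$$U_z(x,u)=\begin{cases}\varphi(G-N),&x\ge0,\\[2pt] 2r_-^2-N^2+G^2+(14|x|-2N)G,&x\le0.\end{cases} \tag{6}$$

At $x=0$, both expressions equal $(G+u)^2$. The function $V_z(x,\cdot)$ is convex, because it is continuously differentiable and piecewise quadratic with second derivative at least $14$.

**Lemma 3.** *Let $x,\eta,y\in\mathbb R$ and $u\ge-|x|$. Put $v=\operatorname{sign}(x)\eta$ and $w=|x|+\mu(x,\eta)(y-x)$. Then*

$$E:=12W_z(x,\eta,y)-3W_z(u,v,w)+V_z(x,u)-V_z(y,w)\ \ge\ \tfrac14(|y|-w)^2. \tag{7}$$

**Proof.** Use the notation (4), and put

$$Y=|y|,\qquad r'=Y-w,\qquad N'=4Y-w,\qquad a=3(w-h).$$

Then $w=(1+m)t-m\sigma y$ and $N=3t+r\le5t$.

If $x\ne0$, then $v=-h$. If $x=0$, then $v=0$ is the average of the two values of $-h$ given by $\sigma=\pm1$. Since $E$ is concave in $v$, it suffices to prove (7) with $v=-h$. Furthermore, $E-r'^2/4$ is concave in $w$, and hence in $m\in[-1,1]$. By Lemma 2, it suffices to treat the test values of $m$.

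Expanding $E$ and using $24t^2-6u^2=2N^2-8r^2$, we obtain

$$E=2N^2+U_z(x,u)+G^2-2aN+(8\sigma-2)hG+F+R, \tag{8}$$

where

$$F=27h^2+24tw-6wh+24\sigma y(h-t),\qquad R=2N'^2-16r'^2-U_z(y,w).$$

We shall use the elementary bound

$$\varphi(\xi)=2\xi_+^2-\xi^2\ge4\ell\xi-2\ell^2-\xi^2\qquad(\ell\ge0). \tag{9}$$

By (6) and (9), for every $\ell\ge0$,

$$R=3N'^2-16r'^2-2GN'+G^2-2(G-N')_+^2\qquad(y\ge0), \tag{10}$$

$$R\ge24Yw-15w^2+4\ell N'-2\ell^2-G^2-2(2\ell-N')G\qquad(y\ge0), \tag{11}$$

$$R=32Y^2+8Yw-13w^2-2(w-Y)_+^2-G^2-2(3Y+w)G\qquad(y\le0). \tag{12}$$

*Case 1: $\sigma=1$, $m=-1$, and $h$ is arbitrary.* Here $w=y$ and $F=27h^2+18yh$. Moreover,

$$R\ge18y^2+\varphi(3y-G)+\tfrac12r'^2.$$

Indeed, equality holds for $y\ge0$, and the difference is $2YG$ for $y\le0$. With $p=N-G$ and $q=3y-G$, formula (8) gives

$$E-\tfrac12r'^2\ge\tfrac13(9h+N+G+3y)^2+\Big[\tfrac13(5p^2-8pq+5q^2)-\varphi(p)+\varphi(q)\Big].$$

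The bracket equals $\frac23(p-2q)^2$ if $p,q\ge0$ and $\frac23(2p-q)^2$ if $p,q\le0$. It is at least $\frac23(p^2+q^2)$ if $pq\le0$. Thus (7) holds.

*Case 2: $\sigma=1$, $y\ge t$, $h\ge0$, and $m\in[-1,1]$.* By Case 1 and concavity, it suffices to take $m=1$. Write $y=t+q$. Then

$$w=t-q,\qquad r'=2q,\qquad N'=3t+5q,\qquad F=27h^2-48tq+18th+30qh.$$

Applying (9) to $\xi=G-N$ and minimizing over $N$ gives

$$2N^2+\varphi(G-N)+G^2-2aN\ge4\ell G-2\ell^2-(G-2\ell-a)^2.$$

Take $\ell=\frac23G+q+h$. By (8) and (10),

$$E\ge\tfrac83\big(G-\tfrac32(t+q)\big)^2-2(G-3t-5q)_+^2+2q^2+12t^2+36tq+8h(G+3h+3q+3t).$$

The first term dominates the second, so $E\ge2q^2=r'^2/2$.

*Case 3: $\sigma=-1$, $m=-1$, and $h\le t$.* Here $w=-y$, and (8) becomes

$$E=N^2+2r_-^2+2G^2+(14t-2N-10h)G+6N(y+h)+27h^2-18yh+R.$$

If $y\le0$, then $r'=0$, and (12) gives

$$E=2r_-^2+(N-3Y+3h)^2+2(Y+h)^2+(G-4Y-4h)^2+2G(7t-N-h)\ge0.$$

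Let $y\ge0$. Then $r'=2y$ and $R=11y^2-10Gy+G^2-2(G-5y)_+^2$. We must show that $E\ge y^2$.

Suppose first that $r\le0$. Substitute $N=3t+r$ and $r_-^2=r^2$, and minimize the resulting quadratic over all real $r$. This gives

$$\begin{aligned}E\ge{}&\tfrac83\big(G-\tfrac32y\big)^2-2(G-5y)_+^2+(10t-8h)G\\&+6(t+h)^2+18h^2+12y(t-2h)+2y^2\\ \ge{}&42h_+^2-12yh_++2y^2\ \ge\ y^2.\end{aligned}$$

Suppose next that $r\ge0$. Then $3h_+\le3t\le N\le5t$, so

$$14t-2N-10h\ge-6h_+,\qquad 6Ny\ge18yh,\qquad N^2+6Nh+27h^2\ge54h_+^2.$$

With $\gamma=G-\frac53y$, we also have $3G^2-10Gy-2(G-5y)_+^2\ge\gamma^2-\frac{25}3y^2$. Hence

$$E\ge(\gamma-3h_+)^2+45h_+^2-10h_+y+\tfrac83y^2\ge y^2.$$

*Two bounds for the remaining cases.* From now on, $m\in\{0,\frac12,1\}$, and $h\ge t/8$, $h\ge t$ or $h\ge3t$, respectively. Since $(w-Y)_+\le(1+m)t$, formulas (11) and (12) give $R\ge R_0-G^2-2eG$, where

$$\begin{aligned}R_0&=24Yw-15w^2+4\ell N'-2\ell^2,& e&=2\ell-N' &&(y\ge0),\\ R_0&=32Y^2+8Yw-13w^2-2(1+m)^2t^2,& e&=3Y+w &&(y\le0).\end{aligned}$$

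Put $K=F+R_0$, and let $\lambda\ge0$ be arbitrary.

For $\sigma=1$, put $d=e-3h$. Then

$$E\ge K+2N^2-2aN+\big[\varphi(G-N)-2dG\big].$$

As a function of $G$, the bracket is at least $-N^2$ at $G=0$, is at least $-d^2-2dN$ for $G\ge N$, and is concave on $[0,N]$ when $N>0$. It is therefore at least the smaller of these two bounds. In the second alternative, add the nonpositive term $2\lambda(N-5t)$. Minimizing over $N$ yields $E\ge\min(Q_1,Q_2)$, where

$$Q_1=K-a^2,\qquad Q_2=K-d^2-\tfrac12(a+d-\lambda)^2-10\lambda t. \tag{13}$$

If $d\le0$, the bracket is increasing in $G$, and so $E\ge Q_1$.

For $\sigma=-1$, put $d=e+5h-7t$. Dropping $2r_-^2$ and minimizing over $G\ge0$ gives

$$E\ge K+N^2-(N+d)_+^2-2aN.$$

For $N\le\min(-d,5t)$, add $2\lambda(N-5t)$ and minimize over $N$. On the interval $-d\le N\le5t$, if it is nonempty, the expression is affine in $N$ and is smallest at an endpoint. Thus $E\ge\min(Q_1,Q_2)$, where now

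$$Q_1=K-(a-\lambda)^2-10\lambda t,\qquad Q_2=K-d^2-10t(a+d). \tag{14}$$

*Case 4: $\sigma=1$ and $0\le y\le t$.* Take $\ell=\lambda=0$. Then $a-3d=12y+6h\ge0$. If $d>0$, this implies $d^2+\frac12(a+d)^2\le a^2$, so $Q_2\ge Q_1$. For either sign of $d$, we therefore have

$$\begin{aligned}E\ge Q_1&=18h^2+12wh+24yh-24m(1+m)(t-y)^2\\&\ge18h^2+12th-24m(1+m)t^2.\end{aligned}$$

For $m=0,\frac12,1$, this is at least $\frac32t^2$, $12t^2$ and $150t^2$, respectively. Since $|r'|=(1+m)(t-y)\le2t$, inequality (7) follows.

*Case 5: $\sigma=1$ and $y\le0$, or $\sigma=-1$.* There are nine configurations, listed in Table 1. A six-tuple denotes the coefficients of a quadratic form in the order

$$(Y^2,\ t^2,\ h^2,\ Yt,\ Yh,\ th).$$

In rows 7–9, we take $\ell=(1-m)Y$.

**Table 1.** The quantities $d$ and $K$ in Case 5.

| Row | $\sigma$ | $y$ | $m$ | $\lambda$ | $d$ | $K$ |
|---|---|---|---|---|---|---|
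| 1 | $1$ | $-Y$ | $0$ | $0$ | $3Y+t-3h$ | $(32,\ 9,\ 27,\ 32,\ -24,\ -6)$ |
| 2 | $1$ | $-Y$ | $1/2$ | $0$ | $3.5Y+1.5t-3h$ | $(32.75,\ 2.25,\ 27,\ 28.5,\ -27,\ -9)$ |
| 3 | $1$ | $-Y$ | $1$ | $3Y$ | $4Y+2t-3h$ | $(27,\ -12,\ 27,\ 12,\ -30,\ -12)$ |
| 4 | $-1$ | $-Y$ | $0$ | $0$ | $3Y-6t+5h$ | $(32,\ 9,\ 27,\ -16,\ 24,\ -6)$ |
| 5 | $-1$ | $-Y$ | $1/2$ | $0$ | $2.5Y-5.5t+5h$ | $(24.75,\ 2.25,\ 27,\ -4.5,\ 27,\ -9)$ |
| 6 | $-1$ | $-Y$ | $1$ | $0$ | $2Y-5t+5h$ | $(11,\ -12,\ 27,\ 20,\ 30,\ -12)$ |
| 7 | $-1$ | $Y$ | $0$ | $0$ | $-2Y-6t+5h$ | $(14,\ 9,\ 27,\ 44,\ -24,\ -6)$ |
| 8 | $-1$ | $Y$ | $1/2$ | $0$ | $-2.5Y-5.5t+5h$ | $(14.75,\ 2.25,\ 27,\ 46.5,\ -27,\ -9)$ |
| 9 | $-1$ | $Y$ | $1$ | $2Y$ | $-3Y-5t+5h$ | $(9,\ -12,\ 27,\ 36,\ -30,\ -12)$ |

Substitution in (13) for rows 1–3 and in (14) for rows 4–9 gives Table 2.

**Table 2.** The forms $Q_1$ and $Q_2$ in Case 5.

| Row | $Q_1$ | $Q_2$ | Lower bound for both |
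|---|---|---|---|
| 1 | $(32,\ 0,\ 18,\ 32,\ -24,\ 12)$ | $(18.5,\ 0,\ 0,\ 14,\ 12,\ 24)$ | $18Y^2+t^2$ |
| 2 | $(30.5,\ -18,\ 18,\ 15,\ -18,\ 18)$ | $(8,\ -18,\ 0,\ -12,\ 24,\ 36)$ | $8Y^2+9t^2$ |
| 3 | $(18,\ -48,\ 18,\ -24,\ -12,\ 24)$ | $(3,\ -48,\ 0,\ -66,\ 18,\ 48)$ | $2Y^2+60t^2$ |
| 4 | $(32,\ 0,\ 18,\ -16,\ 24,\ 12)$ | $(23,\ 3,\ 2,\ -10,\ -6,\ 34)$ | $2Y^2+t^2/4$ |
| 5 | $(22.5,\ -18,\ 18,\ 9,\ 18,\ 18)$ | $(18.5,\ -18,\ 2,\ 13,\ 2,\ 26)$ | $18Y^2+10t^2$ |
| 6 | $(2,\ -48,\ 18,\ 56,\ 12,\ 24)$ | $(7,\ -47,\ 2,\ 50,\ 10,\ 18)$ | $2Y^2+24t^2$ |
| 7 | $(14,\ 0,\ 18,\ 44,\ -24,\ 12)$ | $(10,\ 3,\ 2,\ 40,\ -4,\ 34)$ | $6Y^2+t^2$ |
| 8 | $(12.5,\ -18,\ 18,\ 33,\ -18,\ 18)$ | $(8.5,\ -18,\ 2,\ 29,\ -2,\ 26)$ | $3Y^2+8t^2$ |
| 9 | $(8,\ -48,\ 18,\ 4,\ -24,\ 24)$ | $(0,\ -47,\ 2,\ 6,\ 0,\ 18)$ | $24t^2$ |

To obtain the last column, first remove each negative multiple of $Yh$ by the matching inequality among

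$$24Yh\le8Y^2+18h^2,\qquad 18Yh\le9Y^2+9h^2,\qquad 12Yh\le6Y^2+6h^2,$$

$$jYh\le\tfrac18j^2Y^2+2h^2\qquad(j=2,4,6).$$

Every remaining term that contains $h$ has a nonnegative coefficient. We may therefore replace $h$ by its lower bound $t/8$, $t$ or $3t$. The resulting form in $Y,t\ge0$ dominates the stated bound coefficient by coefficient, except in rows 3 and 4. There the resulting forms are

$$12Y^2-24Yt+132t^2,\qquad 3Y^2-12Yt+96t^2\qquad\text{(row 3)},$$

$$32Y^2-13Yt+\tfrac{57}{32}t^2,\qquad 18.5Y^2-10Yt+7.25t^2\qquad\text{(row 4)}.$$

After the stated bound is subtracted, each has a positive leading coefficient and a nonpositive discriminant.

Finally, $r'=(1\pm m)Y-(1+m)t$, so $r'^2\le(1+m)^2(Y^2+t^2)$. This proves (7) in rows 1–8. In row 9, we have $r'=-2t$, and (7) holds again.

Cases 1 and 3 cover the test value $-1$, and Cases 2, 4 and 5 cover the other test values. ∎

We now return to vectors and sum (7) over the coordinates.

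**Theorem 1.** *Let $A$ be nonsingular with $\|A^{-1}\|\le0.5004$. For either quadrature rule and all $b,x^0\in\mathbb R^n$, the GQM converges R-linearly to the unique solution $\zeta$ of (1). More precisely, for $k\ge1$ and $j\ge0$,*

$$\|g(x^{k+j})\|\le2\exp(-j/600)\,\|g(x^k)\|,\qquad \|x^k-\zeta\|\le1.002\,\|g(x^k)\|. \tag{15}$$

**Proof.** Let $S$ be diagonal with entries $\pm1$. Replacing $A$ by $AS$ and $x^0$ by $Sx^0$ replaces $\zeta,x^k,\eta^k$ by $S\zeta,Sx^k,S\eta^k$. It preserves $\|A^{-1}\|$ and the residuals. We may therefore assume that $\zeta\ge0$, so that $\zeta=C\zeta+f$.

Put $\nu=0.5004$, $\kappa=\nu/(1-\nu)<1.002$ and $\delta=12-3/\nu^2$. Then $0<\delta<0.0192$, and

$$12\|Cp\|^2-3\|p\|^2\le\delta\|Cp\|^2\qquad(p\in\mathbb R^n). \tag{16}$$

For $k\ge1$, let $r^k=|x^k|-u^k=-g(x^k)$. By (3),

$$\begin{aligned}\eta^k-x^k&=C\big(D(x^k)(\eta^k-x^k)+r^k\big),\\ x^{k+1}-x^k&=C\big(M^k(x^{k+1}-x^k)+r^k\big),\\ x^k-\zeta&=C\big(|x^k|-|\zeta|-r^k\big).\end{aligned}$$

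Each of these three vectors therefore has norm at most $\kappa\|r^k\|$. This proves the second inequality in (15). By the triangle inequality, it also gives

$$\sum_iW_{\zeta_i}(x_i^k,\eta_i^k,x_i^{k+1})\le(1+1+4+4)\kappa^2\|r^k\|^2.$$

The matrix $C$ maps the differences of $u^k,v^k,u^{k+1},\zeta$ to the corresponding differences of $x^k,\eta^k,x^{k+1},\zeta$. Applying (16) to the four differences that occur in $W$, we get

$$\sum_i\Big[12W_{\zeta_i}(x_i^k,\eta_i^k,x_i^{k+1})-3W_{\zeta_i}(u_i^k,v_i^k,u_i^{k+1})\Big]\le10\delta\kappa^2\|r^k\|^2\le\tfrac15\|r^k\|^2.$$

Define

$$L_k=\sum_iV_{\zeta_i}(x_i^k,u_i^k)+\tfrac14\|r^k\|^2.$$

Lemma 3 applies in every coordinate by (3), and it yields

$$L_{k+1}\le L_k-\tfrac1{20}\|r^k\|^2. \tag{17}$$

It remains to compare $L_k$ with $\|r^k\|^2$. In the scalar notation of (6), let

$$\Delta=12(x-z)^2-3(u-z)^2=(N-G)^2-4r^2+16x_-G.$$

We claim that

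$$4r^2-\Delta\le V_z(x,u)\le14r^2+\Delta. \tag{18}$$

For $x\ge0$, this follows from $|U_z|=(N-G)^2$. For $x=-t<0$, we have $N\le5t$, and

$$\begin{aligned}V_z+\Delta-4r^2&=2r_-^2+2G^2+(30t-4N)G\ge0,\\ 14r^2+\Delta-V_z&=2r_+^2+2N^2+2tG\ge0.\end{aligned}$$

By (16), the sum of $\Delta$ over the coordinates of $(x^k,u^k,\zeta)$ is at most $\delta\kappa^2\|r^k\|^2\le\|r^k\|^2/50$. Hence (18) gives

$$4\|r^k\|^2\le L_k\le15\|r^k\|^2.$$

Together with (17), this implies $L_{k+1}\le(1-\frac1{300})L_k$. Consequently,

$$\|r^{k+j}\|^2\le\tfrac{15}4\big(1-\tfrac1{300}\big)^j\|r^k\|^2,$$

which proves (15). ∎

The next theorem removes the dependence on the initial residual. Its last step counts geometrically decreasing subset sums, an idea familiar from Radzik's analysis of Newton's method in combinatorial optimization [13].

**Theorem 2.** *Let $A$ be nonsingular with $\|A^{-1}\|\le0.5004$. For either quadrature rule and all $b,x^0\in\mathbb R^n$, the GQM reaches the unique solution of (1) in at most $4000n+1$ iterations.*

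**Proof.** Keep the notation of the preceding proof, with $\zeta\ge0$. For $k\ge0$, let

$$\omega_k=\Big(\sum_{i:\,x_i^k\le0}\zeta_i^2\Big)^{1/2}\le\|x^k-\zeta\|.$$

The identity

$$\eta^k-\zeta=C\big(D(x^k)(\eta^k-\zeta)+(D(x^k)-I)\zeta\big)$$

gives $\|\eta^k-\zeta\|\le2\kappa\omega_k$. Next, write

$$u^{k+1}-\zeta=M^k(x^{k+1}-\zeta)+\xi,\qquad \xi=|x^k|-M^kx^k+(M^k-I)\zeta. \tag{19}$$

Fix a coordinate $i$ and use the notation (4). By Lemma 2,

$$0\le|x_i^k|-M^k_{ii}x_i^k=(1+m)t\le16h_+.$$

If $x_i^k>0$, then $\xi_i=(1+m)(t-\zeta_i)$. This vanishes unless $h\ge t/8$. In that event, $\eta_i^k=-h<0$, and so $|\xi_i|\le16(h+\zeta_i)=16|\eta_i^k-\zeta_i|$. If $x_i^k\le0$, then

$$|\xi_i|\le\max(16|\eta_i^k|,2\zeta_i)\le16\big(|\eta_i^k-\zeta_i|+\zeta_i\big).$$

Thus $\|\xi\|\le16(2\kappa+1)\omega_k\le49\omega_k$. By (3) and (19), $\|x^{k+1}-\zeta\|\le\kappa\|\xi\|$, and therefore

$$\|r^{k+1}\|\le\|x^{k+1}-\zeta\|+\|u^{k+1}-\zeta\|\le(2\kappa+1)\|\xi\|\le148\,\omega_k. \tag{20}$$

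In particular, $\omega_k=0$ implies $x^{k+1}=\zeta$. Combining (15) and (20), we obtain

$$\omega_{k+4000}\le300\exp(-3999/600)\,\omega_k\le\tfrac12\omega_k. \tag{21}$$

Order the coordinates so that $\zeta_1\le\dots\le\zeta_n$. Put $T_0=0$ and $T_j=\zeta_1^2+\dots+\zeta_j^2$. Suppose that a subset sum $s$ of the numbers $\zeta_i^2$ lies in $(T_{j-1},T_j]$. The subset must contain an index at least $j$, so $s\ge\zeta_j^2$ and hence $2s>T_j$. Any two subset sums in this interval thus differ by a factor smaller than $2$.

By (21), each of the $n$ intervals $(T_{j-1},T_j]$ contains at most one of the $n+1$ numbers $\omega_0^2,\omega_{4000}^2,\dots,\omega_{4000n}^2$. One of these numbers is therefore zero, and the next iterate is $\zeta$. ∎

**Corollary 1.** *Let $A$ be nonsingular with $\|A^{-1}B\|\le0.5004$. Apply Algorithm 1 to (2), with $g(x)=Ax+B|x|-b$ and with $A+BD(x^k)$ and $A+BM^k$ in place of $A-D(x^k)$ and $A-M^k$. For either rule and all $b,x^0$, it reaches the unique solution of (2) in at most $4000n+1$ iterations.*

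**Proof.** Lemma 1 holds with $C=-A^{-1}B$. The estimates above for $r^k=|x^k|-u^k$ and $x^k-\zeta$ use only (3) and $\|C\|\le0.5004$; they do not require $C$ to be invertible. The reduction to $\zeta\ge0$ replaces $(C,f)$ by $(SC,Sf)$. ∎

## 4. Numerical Results

We give two examples, both verified exactly. The first separates the GQM from its predictor. The second limits any further improvement of the constant for the two-point rule.

**Example 1** ([3])**.** Let $n\ge11$ and $\nu=0.5004$. Let $P$ be the cyclic shift $(Px)_{i+1}=x_i$, with indices modulo $n$. Take $A=\nu^{-1}P^T$ and $b=A(1,\dots,1)^T$. Then $\|A^{-1}\|=\nu$, and (1) reads $x_{i+1}=1+\nu|x_i|$.

Suppose that $x_j<0$ and all other components of $x$ are positive. The next GNM iterate $y$ satisfies $y_{j+1}=1-\nu y_j$ and $y_{i+1}=1+\nu y_i$ for $i\ne j$. Since $\nu^n<2\nu-1$, we find

$$y_{j+1}=\frac{1-2\nu+\nu^n}{(1-\nu)(1+\nu^n)}\in(-1,0),$$

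and all other components of $y$ are positive. The negative component moves one position at each step, so the GNM cycles. By Theorem 2, both versions of the GQM solve this equation from every starting point.

**Example 2.** There is an AVE with $n=8$ and $\|A^{-1}\|<1/\sqrt3$ on which the two-point GQM has a cycle of length four. We prescribe the cycle and recover the data by interpolation, a strategy used for first-order methods in [14].

Let $\varepsilon>0$ be small, and define four sequences of period four by Table 3.

**Table 3.** The sequences defining the cycle.

| $j$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\alpha_1(j)$ | $319$ | $216$ | $157$ | $-120$ |
| $\alpha_2(j)$ | $500$ | $482$ | $333$ | $0$ |
| $\beta_1(j)$ | $448$ | $244$ | $217$ | $201$ |
| $\beta_2(j)$ | $-\varepsilon$ | $416$ | $362$ | $339$ |

Let $\tilde\alpha_l,\tilde\beta_l$ be the same sequences, except that

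$$\tilde\alpha_1(0)=559,\qquad\tilde\alpha_2(0)=-500,\qquad\tilde\beta_1(0)=-448,\qquad\tilde\beta_2(0)=0.$$

Index $\mathbb R^8$ by $(l,j)\in\{1,2\}\times\mathbb Z_4$. For $k\in\mathbb Z_4$, set

$$x^k_{l,j}=\alpha_l(k+j),\quad \eta^{k-1}_{l,j}=\beta_l(k+j),\quad u^k_{l,j}=\tilde\alpha_l(k+j),\quad v^{k-1}_{l,j}=\tilde\beta_l(k+j).$$

We have $\mu(-120,448)=1$, because $448/120>2+\sqrt3$, and $\mu(0,-\varepsilon)=-1$. In every other pair $(x^k_{l,j},\eta^k_{l,j})$, both entries are positive. It follows that

$$v^k=D(x^k)\eta^k,\qquad u^{k+1}=|x^k|+M^k(x^{k+1}-x^k).$$

It now suffices to find an invertible $C$ with $\|C\|<1/\sqrt3$ and a vector $f$ for which the equalities in (3) hold.

For real coefficients $p_k,q_k$, not all zero, with $\sum_k(p_k+q_k)=0$, put

$$\bar x=\sum_k(p_kx^k+q_k\eta^{k-1}),\qquad \bar u=\sum_k(p_ku^k+q_kv^{k-1}).$$

We claim that

$$0<3\|\bar x\|^2<\|\bar u\|^2. \tag{22}$$

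By homogeneity and compactness, (22) holds for all small $\varepsilon>0$ once it holds at $\varepsilon=0$. We therefore check it at $\varepsilon=0$.

For $\theta\in\{1,i,-1,-i\}$, where $i$ is now the imaginary unit, define

$$X(\theta)=\sum_{j=0}^3\theta^j\begin{pmatrix}\alpha_1(j)&\beta_1(j)\\ \alpha_2(j)&\beta_2(j)\end{pmatrix},\quad \Phi=\begin{pmatrix}-240&896\\1000&0\end{pmatrix},\quad s(\theta)=\sum_{k=0}^3\theta^{-k}\begin{pmatrix}p_k\\q_k\end{pmatrix}.$$

The discrete Fourier transforms of $\bar x$ and $\bar u$ in the index $j$ are $X(\theta)s(\theta)$ and $(X(\theta)-\Phi)s(\theta)$. Parseval's identity gives

$$\|\bar u\|^2-3\|\bar x\|^2=\tfrac18\sum_\theta s(\theta)^*H(\theta)s(\theta),$$

where $H(\theta)=3\Phi^T\Phi-(2X(\theta)+\Phi)^*(2X(\theta)+\Phi)$. From Table 3,

$$X(-1)=\begin{pmatrix}380&220\\351&-393\end{pmatrix},\qquad X(i)=\begin{pmatrix}162+336i&231+43i\\167+482i&-362+77i\end{pmatrix},$$

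$$H(-1)=\begin{pmatrix}5596&-2068\\-2068&5756\end{pmatrix},\qquad H(i)=\begin{pmatrix}5308&376+1980i\\376-1980i&8996\end{pmatrix}.$$

The first two matrices are nonsingular, and the last two are positive definite by diagonal dominance. The matrices at $-i$ are the complex conjugates of those at $i$. Finally, $s(1)$ is a multiple of $s_0=(-1,1)^T$, and

$$X(1)s_0=(538,-198)^T\ne0,\qquad s_0^TH(1)s_0=29728>0.$$

This proves (22).

By (22), the map $\bar u\mapsto\bar x$ is a linear bijection between two seven-dimensional subspaces of $\mathbb R^8$, with norm less than $1/\sqrt3$. Extend it to $C$ by sending a unit normal of the first subspace to one half of a unit normal of the second. Then $C$ is invertible and $\|C\|<1/\sqrt3$. With $f=x^0-Cu^0$, the equalities in (3) hold. For $A=C^{-1}$ and $b=Af$, the linear systems in Algorithm 1 have unique solutions, so the method visits the four distinct points $x^0,x^1,x^2,x^3$ cyclically.

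## 5. Conclusions

The hypothesis $\|A^{-1}\|<1/7$ in the convergence theorem of [10] can be replaced by $\|A^{-1}\|\le0.5004$, and its conclusion can be strengthened to termination within $4000n+1$ iterations. The result also holds for the three-point Gauss corrector, and for Equation (2) when $\|A^{-1}B\|\le0.5004$.

Let $\nu^*$ be the supremum of the numbers $\nu$ such that the two-point GQM converges for every $n$, $b$ and $x^0$ whenever $\|A^{-1}\|\le\nu$. Theorem 1 and Example 2 give

$$\tfrac12<0.5004\le\nu^*<1/\sqrt3,$$

whereas the corresponding threshold for the GNM is at most $1/2$ by [3]. The exact value of $\nu^*$ remains open.

## References

1. Rohn, J. A theorem of the alternatives for the equation $Ax+B|x|=b$. *Linear Multilinear Algebra* **2004**, *52*, 421–426.
2. Mangasarian, O.L. A generalized Newton method for absolute value equations. *Optim. Lett.* **2009**, *3*, 101–108.
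3. Griewank, A.; Bernt, J.-U.; Radons, M.; Streubel, T. Solving piecewise linear systems in abs-normal form. *Linear Algebra Appl.* **2015**, *471*, 500–530. See Propositions 7.3 and 7.7 in arXiv:1701.00753.
4. Bello Cruz, J.Y.; Ferreira, O.P.; Prudente, L.F. On the global convergence of the inexact semi-smooth Newton method for absolute value equation. *Comput. Optim. Appl.* **2016**, *65*, 93–108.
5. Radons, M.; Rump, S.M. Convergence results for some piecewise linear solvers. *arXiv* **2020**, arXiv:2012.02520.
6. Guo, C.-H. Comments on finite termination of the generalized Newton method for absolute value equations. *arXiv* **2024**, arXiv:2401.12407.
7. Zhang, C.; Wei, Q.J. Global and finite convergence of a generalized Newton method for absolute value equations. *J. Optim. Theory Appl.* **2009**, *143*, 391–403.
8. Khan, A.; Iqbal, J.; Akgül, A.; Ali, R.; Du, Y.; Hussain, A.; Nisar, K.S.; Vijayakumar, V. A Newton-type technique for solving absolute value equations. *Alex. Eng. J.* **2023**, *64*, 291–296.
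9. Khan, A.; Iqbal, J. A two-step iterative method for absolute value equations. *Int. J. Comput. Methods* **2024**, *21*, 2450018.
10. Shi, L.; Iqbal, J.; Riaz, F.; Arif, M. Gauss quadrature method for system of absolute value equations. *Mathematics* **2023**, *11*, 2069.
11. Willems, J.C. Dissipative dynamical systems. Part I: General theory. *Arch. Ration. Mech. Anal.* **1972**, *45*, 321–351.
12. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
13. Radzik, T. Newton's method for fractional combinatorial optimization. In *Proceedings of the 33rd Annual Symposium on Foundations of Computer Science*; IEEE, 1992; pp. 659–669.
14. Goujaud, B.; Dieuleveut, A.; Taylor, A. Counter-examples in first-order optimization: A constructive approach. *IEEE Control Syst. Lett.* **2023**, *7*, 2485–2490.
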